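# The Cost of Accuracy in Fair Allocation under Conflict Graphs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items are to be given to $k$ agents so that every bundle is independent in an $n$-vertex conflict graph and the least profit of an agent is as large as possible. Chiarelli, Krnc, Milanič, Pferschy and Schauer gave algorithms and approximation schemes whose running times contain the factor $n^{k\ell}$ for tree-independence number $\ell$ and $4^{k\ell}$ for clique-width $\ell$. We ask how much of this cost can be avoided by accepting a fixed error.

Our main lower bounds assume Formula-SETH, which says that satisfiability of polynomial-size Boolean formulas essentially requires exhaustive search. For tree-independence number $\ell$ and $c<6/5$, a $c$-approximation then needs time $n^{(6-5c-o(1))k\ell}$ as $k\ell\to\infty$. For $c>2$, in contrast, the exponent $\ell/(c-1)+O(1)$ suffices for every fixed $k$, and $(1-o(1))\ell/c$ is necessary as $\ell\to\infty$. For one agent the optimal exponent is $(1+o(1))\ell/c$ for every $c>1$. For clique-width, $4^{k\ell}$ can be lowered to $2^{k\ell}$, but not to $2^{(1-\varepsilon)k\ell}$, even with an error depending only on $\varepsilon$. Finally, assuming only $\mathsf{FPT}\ne\mathsf{W}[1]$, no factor below $16/15$ is achievable in time $f(k)n^{O(1)}$ on split graphs.

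**Keywords:** fair division; conflict graph; hardness of approximation; clique-width; tree-independence number.

**Mathematics Subject Classification (2020):** 68Q17, 68Q27, 68W25, 05C85, 91B32.

## 1 Introduction

When certain pairs of objects cannot be used together, it is convenient to record them as the edges of a *conflict graph*. Feasible selections are then independent sets, so efficient algorithms can be expected only for structured graphs. Width parameters provide such structure, at a price that grows with the width.

We study this price for the max-min allocation of indivisible items. The version with conflicts was introduced by Chiarelli et al. [7]. They proved it strongly NP-hard on bipartite graphs and gave pseudo-polynomial algorithms for several classes, including chordal graphs and graphs of bounded treewidth. Chiarelli, Krnc, Milanič, Pferschy and Schauer [8] added convex bipartite graphs and graphs of bounded clique-width or bounded tree-independence number.

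Their two algorithms for width parameters keep a separate state for each agent, so the width is multiplied by the number of agents in the exponent. The resulting approximation schemes round the profits but retain all the states. We show, under a hypothesis stated below, that this product is unavoidable when the error is a small constant. We also show that for tree-independence number it disappears once the approximation factor exceeds $2$.

### 1.1 Problem statement and results

A *partial $k$-coloring* of a graph is a tuple $(X_1,\dots,X_k)$ of pairwise disjoint independent sets. Its *satisfaction level* under additive profit functions $p_1,\dots,p_k$ is $\min_j p_j(X_j)$.

> **Fair $k$-Division Under Conflicts**
>
> **Input:** A graph $G=(V,E)$ and functions $p_1,\dots,p_k:V\to\mathbb Z_+$.
>
> **Task:** Find a partial $k$-coloring whose satisfaction level is as large as possible.

We write $n=|V|$ and $Q=\max_j p_j(V)$, and denote the optimum by $\mathrm{OPT}$. A *$c$-approximation* is a solution with satisfaction level at least $\mathrm{OPT}/c$. Theorems 4 and 5 of [8] solve the problem in time

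$$O\big(4^{k\ell}|\sigma|(Q+1)^{2k}\big)\qquad\text{and}\qquad O\big(b\,n^{k\ell+1}(Q+1)^{2k}\big),$$

given an $\ell$-expression $\sigma$ or a tree decomposition with $b$ bags and independence number at most $\ell$, respectively.

Such running times have usually been justified by the Strong Exponential Time Hypothesis (SETH). Preprints from late 2026 refute both SETH and ETH (see [18, 19]), so we use neither. We use instead a hypothesis about general Boolean formulas, of the kind proposed by Abboud et al. [1].

> **Formula-SETH.** For every $\varepsilon>0$ there is an integer $d$ such that satisfiability of formulas over $\{\wedge,\vee,\neg\}$ with $N$ variables and size at most $N^d$ cannot be decided in time $O(2^{(1-\varepsilon)N})$.

The refuted hypotheses concern CNF formulas of bounded clause width. To our knowledge, Formula-SETH is not affected.

For tree-independence number $\ell$, Table 1 gives our bounds on the exponent of $n$ needed for a $c$-approximation (Section 5).

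| Case | Lower bound (Formula-SETH) | Upper bound |
|---|---|---|
| $1<c<6/5$ | $(6-5c-o(1))\,k\ell$ | $k\ell/c+O(k)$ |
| $c>2$ | $(1-o(1))\,\ell/c$ | $\ell/(c-1)+O(1)$ |
| $k=1$ and $c>1$ | $(1-o(1))\,\ell/c$ | $\ell/c+O(1)$ |

*Table 1. The $o(1)$ terms refer to $k\ell\to\infty$ in the first row and to $\ell\to\infty$ in the others. The constants in $O(\cdot)$ are absolute.*

Thus, for large $\ell$, a small error $\delta$ saves a fraction $\Theta(\delta)$ of the exponent $k\ell$. The first lower bound also applies to chordal graphs, where $\ell=1$. The last row determines the asymptotic trade-off between time and accuracy for Weighted Independent Set.

For clique-width, we show that the factor $2^{k\ell}$ suffices and that, under Formula-SETH, it is optimal even for approximation (Section 4). We begin in Section 2 with a simpler bound for split graphs that needs only $\mathsf{FPT}\neq\mathsf W[1]$.

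The closest earlier lower bound we know is due to Hegerfeld and Kratsch [14]. They find a largest $k$-colorable induced subgraph in time $2^{k\ell}n^{O(1)}$ for clique-width $\ell$, and prove a matching bound for exact algorithms under SETH. For one agent and treewidth $w$, a $c$-approximation in time $2^{w/c}n^{O(1)}$ is known (see [5]), and our Lemma 9 is its analogue.

Our reductions use several known ideas. Obtaining fine-grained approximation gaps from communication protocols is the method of Abboud, Rubinstein and Williams [2], extended to many parties in [15] and to interactive proofs in [6]. Representing a prover's answers by cliques goes back to [11], and our equality gadget is a small partition system in the sense of [10].

The difficulty particular to our problem is that items may stay unallocated. A solution can therefore discard the part of a construction that would expose an inconsistency. We overcome this by spreading a truth assignment over the agents with a Reed–Solomon code and running a separate protocol on every sufficiently large set of parts.

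### 1.2 Definitions and notation

Let $[k]=\{1,\dots,k\}$. A graph is *split* if its vertex set is the union of a clique and an independent set.

The *independence number* of a tree decomposition is the largest size of an independent set inside a bag. Its minimum over all decompositions is the *tree-independence number* [9, 21]. We assume that given decompositions have at most $n$ bags, which is achieved by merging adjacent nested bags.

An *$\ell$-expression* builds a graph using $\ell$ labels and four operations: creating a labeled vertex, taking a disjoint union, adding all edges between two different labels, and renaming a label.

An arithmetic operation on numbers with $O(\log(nQ))$ bits counts as one step. We use the following standard rounding.

**Lemma 1.** *Fix $\varepsilon>0$. At the cost of $kn$ runs of an algorithm and a factor $1-\varepsilon$ in the satisfaction level, we may assume that $Q\le n^3/\varepsilon$.*

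*Proof.* Suppose $\mathrm{OPT}>0$. The best item of a poorest agent in an optimal solution has a profit $\beta$ with $\beta\le\mathrm{OPT}\le n\beta$. Try all $kn$ candidates for $\beta$. Cap the profits at $n\beta$, round them down to multiples of $\varepsilon\beta/n$, and take this number as the unit. No profit increases, and for the correct $\beta$ every bundle of the optimal solution retains profit at least $\mathrm{OPT}-\varepsilon\beta$. ∎

In our reductions, each vertex $v$ has a rational *weight* $w(v)$ and a set of *interested* agents, and each agent $j$ has a *target* $W_j>0$. We set $p_j(v)=w(v)/W_j$ if $j$ is interested in $v$, and $p_j(v)=0$ otherwise. A common multiplier makes these profits integral. We may always assume that agents receive only vertices that interest them. Then

$$\min_j p_j(X_j)\le \frac{w(X_1\cup\dots\cup X_k)}{W_1+\dots+W_k}.\tag{1}$$

## 2 Split graphs

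Edges restrict the choices of a single agent. To compare the choices of two agents, we let them compete for items.

Let $K,K'$ be disjoint cliques intended for two different agents, and let $f:K\to\{0,1\}^\lambda$ and $f':K'\to\{0,1\}^\lambda$. The *equality gadget* adds one vertex, called a *token*, for each of the $2^{\lambda+1}$ affine functions $h:\mathbb F_2^\lambda\to\mathbb F_2$. Token $h$ is adjacent to $\alpha\in K$ if $h(f(\alpha))=1$, and to $\beta\in K'$ if $h(f'(\beta))=0$. It has no other neighbors. All tokens have the same weight and interest exactly these two agents.

**Lemma 2.** *Each vertex of $K\cup K'$ is adjacent to half of the tokens. If $f(\alpha)=f'(\beta)$, the halves belonging to $\alpha$ and $\beta$ are complementary. Otherwise a quarter of the tokens are adjacent to both.*

*Proof.* The values of a random affine function at two distinct points are independent uniform bits. ∎

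**Theorem 3.** *Let $c<16/15$. Unless $\mathsf{FPT}=\mathsf W[1]$, there is no computable function $f$ such that Fair $k$-Division Under Conflicts on split graphs has a $c$-approximation algorithm with running time $f(k)n^{O(1)}$.*

*Proof.* We reduce from the $\mathsf W[1]$-complete problem of deciding whether a graph $\Gamma$ has a clique of size $q\ge3$. There is an agent for each ordered pair $(i,j)$ of distinct elements of $[q]$. Its *options* are the ordered pairs of adjacent vertices of $\Gamma$. Agents are connected by two kinds of *links*:

- Agents $(i,j)$ and $(j,i)$ must choose options that are reverses of each other.
- If $j,j'$ are consecutive in $[q]\setminus\{i\}$, then $(i,j)$ and $(i,j')$ must choose options with the same first entry.

All links can be satisfied if and only if $\Gamma$ has a clique of size $q$. Each agent has at most three links, and each link is an equality of strings of length $O(\log|V(\Gamma)|)$.

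Create a vertex for every option of every agent, of interest to that agent only, and make all these vertices one clique. If an agent has $s$ links, its option vertices have weight $2-s/2$. For every link add an equality gadget of total weight $1$. The graph is split and has polynomial size. All targets equal $2$.

If all links can be satisfied, then by Lemma 2 every agent can obtain weight $2$.

Conversely, suppose that every agent obtains more than $15/8$. An agent holding an option gets at most $1/2$ from each of its links, so it must get more than $3/8$ from each. Let $D$ be the set of agents holding no option. A link contributes less than $5/8$ to $D$ if it has one end in $D$, and at most $1$ if it has two. Hence $D$ receives at most $3\cdot\frac58|D|$ in total, which forces $D=\emptyset$.

A violated link would now provide at most $3/4$ to its two ends together, by Lemma 2. This is impossible, so all links are satisfied. ∎

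## 3 Encoding satisfiability

In this section and in the reductions that follow, $\varphi$ is a formula with $N$ variables and size at most $N^d$. Asymptotic notation in these reductions refers to $N\to\infty$ with all constants fixed. Let $F$ be a field of characteristic $2$ with $N\le|F|<2N$.

We consider games with $r$ rounds. In round $j$ a prover sends a message $\mu_j$ and then sees a uniformly random $z_j\in F$. A *strategy* specifies each $\mu_j$ as a function of $z_1,\dots,z_{j-1}$. The next lemma is a constant-round variant of the protocol of Goldwasser, Kalai and Rothblum [13] (compare [12]). We prove it in the form we need.

**Lemma 4.** *For every $d$ there is an integer $r=r(d)\geq 1$ such that each $\varphi$ has an $r$-round game with messages of $O(\sqrt N\log N)$ bits and the following properties. There are polynomial-time computable values $A(\mu,z)\in F\cup\{\bot\}$ and maps $L_z:\{0,1\}^N\to F$ with $L_z(x\oplus x')=L_z(x)+L_z(x')$. Say that the prover wins on $x$ if $A(\mu,z)=L_z(x)$.*

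1. *If $\varphi(x)=1$, some strategy always wins on $x$.*
2. *If $\varphi(x)=0$, every strategy wins on $x$ with probability at most $r/\sqrt N$.*

*Proof.* By Spira's theorem [20], a formula can be converted in polynomial time into an equivalent one whose depth is logarithmic in its size. Put $s=\lfloor\frac14\log_2N\rfloor$ and $\Delta=2^s$. After padding, we may assume that $\varphi$ is a complete binary tree of NAND gates with literals at the leaves. Its depth is $hs$, where $h$ depends only on $d$.

Grouping $s$ layers at a time gives a complete $\Delta$-ary tree of depth $h$. Each of its gates is computed by the same polynomial $P$ of degree at most $\Delta$, obtained by composing copies of $1+xy$.

Fix $H\subseteq F$ with $|H|=\Delta$, and index the nodes at depth $i$ by $H^i$. For a given $x$, let $U_i:F^i\to F$ be the polynomial of degree less than $\Delta$ in each variable that interpolates the values of these nodes. Thus $U_0=\varphi(x)$. For $i<h$ and $v\in F^i$,

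$$U_i(v)=\sum_{u\in H^i}E_v(u)\,P\big((U_{i+1}(u,b))_{b\in H}\big),\tag{2}$$

where the $E_v(u)$ are the Lagrange coefficients. Extend $E_v$ to a polynomial in $u$ of degree less than $\Delta$ in each variable. The summand in (2) then has degree less than $\Delta^2\le\sqrt N$ in each coordinate of $u$.

Every message is a univariate polynomial $q$ of degree less than $\Delta^2$. The game starts with the claim $U_0=1$. A claimed value of $U_i(v)$ is processed in $i+1$ rounds.

The first $i$ rounds form the sum-check protocol [17]. The prover sends $q$, supposedly the current sum as a function of its first summation variable. We check that $\sum_{b\in H}q(b)$ is the claimed value. This variable is then fixed to the next random element, and the value of $q$ there becomes the new claim.

After these rounds, the claim concerns the summand of (2) at a single point $u\in F^i$. The prover sends $q$, supposedly $U_{i+1}(u,\cdot)$. We check that $E_v(u)P((q(b))_{b\in H})$ is the claimed value. For the next random element $\zeta$, the new claim is $U_{i+1}(u,\zeta)=q(\zeta)$.

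After $r=h(h+1)/2$ rounds, the claim is $U_h(v)=a$, where $v$ depends only on $z$. Each leaf has a value of the form $x_j$ or $1+x_j$. Hence $U_h(v)=L_z(x)+a'$, with $L_z$ additive and $a'$ independent of $x$. Set $A(\mu,z)=a-a'$ if all checks succeeded, and $A(\mu,z)=\bot$ otherwise.

If $\varphi(x)=1$, sending the true polynomials wins. If a claim is false and its check succeeds, then $q$ differs from the true polynomial. The next claim is then false except with probability $\Delta^2/|F|\le1/\sqrt N$. This proves the second assertion. ∎

Next, fix integers $m\ge t\ge1$. Let $\Sigma$ be the field with $2^{\lceil N/t\rceil}$ elements, which we call *symbols*. Pad an assignment $x$ with zeros and read it as the coefficients of a polynomial of degree less than $t$ over $\Sigma$. Its values $a_1,\dots,a_m$ at $m$ fixed distinct points are the *encoding* of $x$.

For every $t$-element set $T\subseteq[m]$, Lagrange interpolation gives polynomial-time maps $D_{T,i}:\Sigma\to\{0,1\}^N$, $i\in T$, such that

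$$x=\bigoplus_{i\in T}D_{T,i}(a_i).\tag{3}$$

For arbitrary symbols $(a_i)_{i\in T}$ we take (3) as the definition of an assignment $x$. In both cases,

$$L_z(x)=\sum_{i\in T}L_z\big(D_{T,i}(a_i)\big).\tag{4}$$

So each symbol contributes just one element of $F$ to the final test.

## 4 Graphs of bounded clique-width

In this section the conflict graph is given by an $\ell$-expression $\sigma$, and $\ell$ is part of the input.

**Theorem 5.** *The following hold for Fair $k$-Division Under Conflicts.*

*(a) For every fixed $k$ and $\delta>0$, a $(1+\delta)$-approximation can be found in time $2^{k\ell}|\sigma|^{O(1)}$.*

*(b) Assume Formula-SETH. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for every $k\ge1$, no algorithm finds a $(1+\delta)$-approximation in time $2^{(1-\varepsilon)k\ell}|\sigma|^{O(1)}$.*

*Proof.* Part (a) is a standard speed-up, also used in [14]. The algorithm of [8, Theorem 4] records the profit vectors attainable for each subset of $[k]\times[\ell]$, where the subset says which labels each agent uses. Only the disjoint union step costs $4^{k\ell}$. For a fixed pair of profit vectors, this step computes all unions of a member of one set family with a member of another. The covering product [3] does this in time $2^{k\ell}(k\ell)^{O(1)}$. Lemma 1 makes the number of profit vectors polynomial.

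For part (b), choose $d$ so that satisfiability for size $N^d$ cannot be decided in time $O(2^{(1-\varepsilon/4)N})$, and let $r=r(d)$. Choose $\gamma\in(0,1/4)$ with $H_2(2\gamma)\le\varepsilon/4$, where $H_2$ is the binary entropy function. Put
$$\delta=\frac{\gamma\varepsilon}{21r}.$$
Suppose that the excluded algorithm exists for some $k$. Let $m$ be a large multiple of $k$, and let $t=\lceil(1-\varepsilon/4)m\rceil$. Divide the *positions* $1,\dots,m$ into $m/k$ groups of size $k$. In each group, every agent *owns* one position.

**Records.** We play the game of Lemma 4 simultaneously for all $t$-element sets $T\subseteq[m]$, using the same random elements. A *joint message* consists of one message for each $T$. For $z\in F^r$, the *fingerprint* of a symbol $a$ at position $i$ is
$$f_{i,z}(a)=\big(L_z(D_{T,i}(a))\big)_{T\ni i}.$$
A *record* for $z$ consists of $r$ joint messages and vectors $y_i=(y_{T,i})_{T\ni i}$ over $F$, for $i\in[m]$. It must satisfy $\sum_{i\in T}y_{T,i}=A(\mu_T,z)$ for every $T$, where $\mu_T$ denotes its messages for $T$. A record has $o(N)$ bits.

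Lemma 4, equation (4) and a union bound over $T$ give the following.

**Observation.** Suppose $\varphi$ is unsatisfiable. Fix symbols $a_1,\dots,a_m$ and a strategy for the joint messages. For all but an $o(1)$ fraction of the $z\in F^r$, every record that follows the strategy has $y_i=f_{i,z}(a_i)$ for fewer than $t$ positions $i$.

**Registers.** A *register* for $s$-bit values is an independent set of $B$ vertices, together with a subset $C(a)$ of size $B/2$ for each value $a$. We require
$$|C(a)\setminus C(a')|\ge\gamma B\qquad\text{for }a\ne a'.$$
There are at least $2^B/(B+1)$ subsets of size $B/2$, and each choice excludes at most $2^{H_2(2\gamma)B}$ of them. Greedy selection therefore gives a register with $B=s/(1-H_2(2\gamma))+O(\log s)$, in time $2^{B+s}s^{O(1)}$.

An outside vertex *admits* a subset of a register if its neighbors in the register are exactly the vertices not in that subset. The weight of a register is divided equally among its vertices.

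**Construction.** The graph consists of the following parts, for all $i\in[m]$ and $z\in F^r$.

- A register $S_i$ for symbols. It has weight $1$ and interests the owner of $i$.
- A register $M_u$ for joint messages, for each $j\in[r]$ and $u\in F^{j-1}$. It has weight $m|F|^{1-j}$ and interests agent $1$.
- A register $Y_{i,z}$ for fingerprints. It has weight $|F|^{-r}$ and interests the owner of $i$ and agent $1$.
- A clique $K_{i,z}$ of *readers*, one for each symbol. Each reader has weight $2|F|^{-r}$ and interests the owner of $i$. Reader $a$ admits $C(a)$ in $S_i$ and $C(f_{i,z}(a))$ in $Y_{i,z}$.
- A clique $K_z$ of all records for $z$. Each has weight $rm|F|^{-r}$ and interests agent $1$. A record with joint messages $\mu_1,\dots,\mu_r$ admits $C(\mu_j)$ in $M_{(z_1,\dots,z_{j-1})}$. In $Y_{i,z}$ it admits $C(y_i)$ if agent $1$ owns $i$, and the complement of $C(y_i)$ otherwise.

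All registers $S_i$ use the same code. Reader $a$ of $K_{i,z}$ also admits $C(a)$ in $S_{i'}$ for the other positions $i'$ in the group of $i$. No agent is interested in both ends of such an extra edge, so these edges do not affect the optimum. There are no further edges.

**Correctness.** Given an allocation, let $\operatorname{fill}(R)$ be the allocated fraction of a register $R$. Let $\chi(K)\in\{0,1\}$ indicate whether a vertex of the clique $K$ is allocated. Each clique interests a single agent, so at most one of its vertices is allocated. For each $z$, define the *score of position $i$* and the *central score* as

$$\operatorname{fill}(S_i)+2\chi(K_{i,z})+\operatorname{fill}(Y_{i,z})
\qquad\text{and}\qquad
rm\,\chi(K_z)+m\sum_{j=1}^r\operatorname{fill}\big(M_{(z_1,\dots,z_{j-1})}\big).$$

The total allocated weight is the average over $z$ of the sum of these scores.

Suppose $\varphi(x)=1$. Take the encoding $a_1,\dots,a_m$ of $x$ and a winning strategy. The owner of $i$ receives $C(a_i)$ in $S_i$, reader $a_i$ in each $K_{i,z}$, and $C(f_{i,z}(a_i))$ in each $Y_{i,z}$. Agent $1$ also receives the subsets encoding the strategy in the registers $M_u$, the resulting record in each $K_z$, and the rest of $Y_{i,z}$ for each position $i$ that it does not own.

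This is a partial $k$-coloring. Its position scores are $3$ for the positions of agent $1$ and $7/2$ for the others, and its central score is $3rm/2$. Call these scores *nominal*. The weights that the agents receive do not depend on $\varphi$ or $x$, and we take them as the targets. Their sum is at most $5rm$, and $\mathrm{OPT}\ge1$.

Now suppose $\varphi$ is unsatisfiable, and consider any allocation. A register *stores* $a$ if its allocated part lies in $C(a)$ and its fill exceeds $1/2-\gamma$. It stores at most one value. The values stored in the registers $S_i$ and $M_u$ define symbols $a_i$ and a strategy, with arbitrary choices where nothing is stored.

Fix $z$. A position without an allocated reader scores at most $2$. If reader $a$ is allocated, the score is at most nominal. It falls short by at least $\gamma$ in each of two cases:

- $a\ne a_i$. Then $S_i$ does not store $a$, so $\operatorname{fill}(S_i)\le1/2-\gamma$.
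- A record with $y_i\ne f_{i,z}(a)$ is allocated in $K_z$. If agent $1$ owns $i$, the allocated part of $Y_{i,z}$ lies in $C(y_i)\cap C(f_{i,z}(a))$. Otherwise it avoids $C(y_i)\setminus C(f_{i,z}(a))$.

Likewise, the central score is at most nominal. It falls short by at least $\gamma m$ unless a record that follows the strategy is allocated. If such a record is allocated and $z$ is not exceptional in the Observation, then at least $m-t+1>\varepsilon m/4$ positions fall short by at least $\gamma$.

The allocated weight is therefore at least $(1-o(1))\gamma\varepsilon m/4$ below the sum of the targets. By (1), for large $N$,
$$\mathrm{OPT}\le1-(1-o(1))\frac{\gamma\varepsilon}{20r}<\frac1{1+\delta}.$$

**Time complexity analysis.** Let $B$ be the size of a symbol register. We first create all registers $S_i$. Corresponding vertices within a group have the same neighborhood and share a label, so this uses $mB/k$ labels.

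We then process the $z\in F^r$ in lexicographic order. At any time only $r$ message registers and $m$ fingerprint registers are in use, and their vertices receive $o(N)$ private labels. Each clique is added one vertex at a time, with one label for the new vertex and one for its predecessors in the clique. Finished vertices move to a label that is never joined again. Hence
$$k\ell=mB+o(N)\le\frac{N}{(1-\varepsilon/4)^2}+o(N)\le\frac N{1-\varepsilon/2}+o(N),$$
which gives $(1-\varepsilon)k\ell\le(1-\varepsilon/2)N+o(N)$.

We have $|\sigma|\le2^{N/t+o(N)}$, and the construction takes time $2^{3N/t+o(N)}$. For sufficiently large $m$, we thus decide satisfiability in time $O(2^{(1-\varepsilon/4)N})$, a contradiction. ∎

## 5 Graphs of bounded tree-independence number

Consider instances with $k$ agents that come with a tree decomposition of independence number at most $\ell$. Let $\tau(k,\ell,c)$ be the infimum of all $\tau\ge0$ such that a $c$-approximation for these instances can be computed in time $O(n^\tau)$.

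**Theorem 6.** *Assume Formula-SETH. For every $\varepsilon\in(0,1)$ there is a constant $\kappa$ such that, for all positive integers $k,\ell$ and all $c\ge1$,*

*(a) $\tau(k,\ell,c)\ge(1-\varepsilon)(6-5c)\,k\ell-\kappa$;*

*(b) $\tau(k,\ell,c)\ge(1-\varepsilon)\,\ell/c-\kappa$.*

**Theorem 7.** *For all positive integers $k,\ell$, with absolute constants in $O(\cdot)$,*

*(a) $\tau(k,\ell,c)\le k\ell/c+O(k)$ if $c>1$;*

*(b) $\tau(k,\ell,c)\le\ell/(c-1)+O(1)$ if $c>2$.*

The gap in Section 4 shrinks with the number $r$ of rounds, because skipping one round is enough to cheat. For Theorem 6 we need a game in which any $r$ rounds that are actually played form a sound protocol.

Let $\mathcal T$ be the complete $|F|$-ary tree with $m$ levels. Its nodes at level $i$ are the sequences $(z_1,\dots,z_{i-1})\in F^{i-1}$. A *branch* is a path from the root to a leaf, and $\pi(u)$ is the probability that a uniformly random branch contains $u$.

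We give each node $u$ a set $\Lambda_u$ of *options*. For each proper ancestor $u$ of a node $v$, we define maps $f_{uv}:\Lambda_u\to\{0,1\}^\lambda$ and $f'_{uv}:\Lambda_v\to\{0,1\}^\lambda$. Options $\alpha\in\Lambda_u$ and $\beta\in\Lambda_v$ *agree* if $f_{uv}(\alpha)=f'_{uv}(\beta)$. A *selection* chooses at most one option at each node.

**Lemma 8.** *Let $r=r(d)$, $t\geq 1$ and $m>t+r$. One can construct option sets of total size at most $2^{N/t+o(N)}$, and maps with $\lambda=o(N)$, in time $2^{N/t+o(N)}$, so that the following hold.*

1. *If $\varphi$ is satisfiable, one can choose an option at every node so that each agrees with the options at all its ancestors.*
2. *If $\varphi$ is unsatisfiable, then for every selection, on all but an $o(1)$ fraction of the branches, each chosen option agrees with fewer than $t+r$ options chosen at its ancestors.*

*Proof.* An *execution* is a set $J\subseteq[m-1]$ of $t+r$ levels. Its first $t$ levels form a set $T(J)$ and supply symbols. Its remaining levels $j_1<\dots<j_r$ are its *rounds*. It uses the random elements $z_J=(z_{j_1},\dots,z_{j_r})$.

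An option at the node $(z_1,\dots,z_{j-1})$ of level $j$ consists of:

- a symbol from $\Sigma$;
- a message $\mu_{J,i}$ for every execution $J$ and every round $i\le j$ of $J$;
- an element $y_{J,i}\in F$ for every execution $J$ with $\max J<j$ and every $i\in T(J)$.

For every $J$ with $\max J<j$, we require
$$\sum_{i\in T(J)}y_{J,i}=A(\mu_J,z_J),\tag{5}$$
where $\mu_J$ is the sequence of the option's messages for $J$.

Let $\alpha$ be an option at level $i$ with symbol $a$, and let $\beta$ be an option at a descendant at level $j>i$. They agree if both of the following hold:

- They contain the same message $\mu_{J,i}$ for every $J$ that has $i$ as a round.
- For every $J$ with $\max J<j$ and $i\in T(J)$, the entry $y_{J,i}$ of $\beta$ equals $L_{z_J}(D_{T(J),i}(a))$.

For fixed nodes, this is an equality between a string determined by $\alpha$ and a string determined by $\beta$, each of $o(N)$ bits. The bounds on size and time follow, since $\mathcal T$ has $N^{O(1)}$ nodes and there are at most $2^m$ executions.

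If $\varphi(x)=1$, use the $i$-th symbol of the encoding of $x$ throughout level $i$. Follow a winning strategy in every execution, and give each $y_{J,i}$ its true value. Condition (5) follows from (4), and all the options agree.

Now let $\varphi$ be unsatisfiable. Fix a selection and an execution $J$, and choose a random branch. Condition on all $z_i$ for which $i$ is not a round of $J$. This fixes the nodes at the levels in $T(J)$. If options are chosen at all of them, their symbols define an assignment $x$ by (3).

Consider the message $\mu_{J,j_s}$ of the option chosen at level $j_s$, or a default message if none is chosen. It now depends only on $z_{j_1},\dots,z_{j_{s-1}}$, so these messages form a strategy.

If some option on the branch agrees with options chosen at ancestors on all levels of $J$, then (4) and (5) show that this strategy wins on $x$. By Lemma 4, this has probability at most $r/\sqrt N$. A union bound over $J$ completes the proof. ∎

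*Proof of Theorem 6.* Choose $d$ so that satisfiability for size $N^d$ cannot be decided in time $O(2^{(1-\varepsilon/2)N})$. Put $r=r(d)$ and $\kappa=r+5$.

Write $\theta=(6-5c)k\ell$ in part (a) and $\theta=\ell/c$ in part (b). In each part we choose an integer $t\ge\theta-r-1$. If $t\le3$, the claimed bound is negative and there is nothing to prove.

For $t\ge4$ we construct, in time $2^{2N/t+o(N)}$, an instance with at most $2^{N/t+o(N)}$ vertices on which a $c$-approximation decides satisfiability of $\varphi$. If $\tau(k,\ell,c)<(1-\varepsilon)t$, this decides satisfiability in time
$$2^{(1-\varepsilon)N+o(N)}+2^{N/2+o(N)},$$
contrary to the choice of $d$. Hence $\tau(k,\ell,c)\ge(1-\varepsilon)t\ge(1-\varepsilon)\theta-\kappa$.

**Construction for part (b).** Apply Lemma 8 with $m=\ell$ and $t=\lceil\ell/c\rceil-r-1$. The vertices are the options, and those at $u$ have weight $\pi(u)$. Each $\Lambda_u$ is a clique. Options at a node and at one of its ancestors are adjacent if they do not agree.

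Assign to each node of $\mathcal T$ the bag of all options at that node and its ancestors. This is a tree decomposition in which every bag is a union of at most $\ell$ cliques.

An independent set is a selection, and its weight is the expected number of chosen options on a random branch. If $\varphi$ is satisfiable, weight $\ell$ is attained. Otherwise, apply Lemma 8 to the last chosen option on each branch. The weight is then at most $t+r+o(1)$, which is less than $\ell/c$ for large $N$.

This settles $k=1$, with target $\ell$. Each further agent has the same target and is interested only in a private isolated vertex of weight $\ell$, placed in a bag of its own.

**Construction for part (a).** Apply Lemma 8 with
$$m=k\ell,\qquad g=\lfloor5(c-1)m\rfloor+1,\qquad t=m-r-g.$$
Identify the levels with the pairs in $[k]\times[\ell]$ so that the last level is $(k,\ell)$. A node at level $(i,j)$ has *owner* $i$ and *slot* $j$.

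Every option is a vertex and interests only the owner of its node. Options at an internal node $u$ have weight $\pi(u)$, and options at a leaf $v$ have weight $g\pi(v)$. We add the following edges and tokens.

1. Two options are adjacent if their nodes lie on a common branch and have the same slot. In particular, each $\Lambda_u$ is a clique.
2. For each leaf $v$ and each proper ancestor $u$ owned by agent $k$, options in $\Lambda_u$ and $\Lambda_v$ are adjacent if they do not agree.
3. For each leaf $v$ and each ancestor $u$ with an owner other than $k$, we add the equality gadget for $f_{uv}$ and $f'_{uv}$, with total weight $4\pi(v)$.

The targets are $3\ell$ for the agents $i<k$, and $\ell-1+g+2(k-1)\ell$ for agent $k$. Their sum is
$$W=m-1+g+4(k-1)\ell.$$

Use the same bags as in part (b). Each is a union of at most $\ell$ cliques, one for each slot. For every token, attach to the corresponding leaf a new bag consisting of the token and its neighbors. An independent set in this bag is either the token alone or a subset of the leaf's bag. So the decomposition has independence number at most $\ell$. There are $2^{o(N)}$ tokens.

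**Correctness for part (a).** If $\varphi$ is satisfiable, give the options from Lemma 8 to their owners and divide each gadget as in Lemma 2. The levels of one agent have distinct slots, so the bundles are independent. Every agent meets its target, and $\mathrm{OPT}\ge1$.

Suppose $\varphi$ is unsatisfiable. Any allocation defines a selection. For a branch with leaf $v$, form a score by adding

- $1$ for each internal node with a chosen option,
- $g$ if an option is chosen at $v$, and
- four times the allocated fraction of each of the $(k-1)\ell$ gadgets at $v$.

The allocated weight is the average score, and each score is at most $W$.

We claim that every branch not exceptional in Lemma 8 scores at most $W-g$. This is clear if no option is chosen at its leaf. Otherwise, at least $(m-1)-(t+r-1)=g$ internal nodes have either no chosen option or one that disagrees with the option at the leaf. A node of the first kind loses $1$. A node of the second kind is not owned by agent $k$, by rule 2. A quarter of its gadget is then unallocated by Lemma 2, which also loses $1$.

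By (1), $\mathrm{OPT}\le(W-g)/W+o(1)$. Since $W-g<5m$,
$$\frac W{W-g}>1+\frac g{5m}>c.$$
Thus $\mathrm{OPT}<1/c$ for large $N$. ∎

We turn to the algorithms. As in [8], we first make the decomposition nice, with $O(n^2)$ bags. Call a vertex set *$s$-sparse* if it has at most $s$ vertices in every bag.

The dynamic program of [8, Theorem 5] enumerates the partial $k$-colorings of each bag. If we keep only those with at most $s$ vertices of each color, it finds a best solution with $s$-sparse bundles in time
$$n^{ks+O(1)}(Q+1)^{2k}.\tag{6}$$

**Lemma 9.** *Let $1\le s\le\ell$, and let $p$ be a profit function. Every independent set $X$ has an $s$-sparse subset of profit at least $(s/\ell)\,p(X)$.*

*Proof.* Root the decomposition and order the vertices of $X$ by the depth of their highest bags. If an earlier vertex shares a bag with $v$, it lies in the highest bag of $v$. There are at most $\ell-1$ such vertices. Greedy coloring therefore partitions $X$ into $\ell$ sets that are $1$-sparse. Take the $s$ most profitable ones. ∎

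*Proof of Theorem 7.* Let $\eta>0$ be sufficiently small in terms of $\ell$ and $c$. By Lemma 1, at a loss of a factor $1-\eta$, we may assume that $Q=O(n^3)$. We also assume that $\mathrm{OPT}>0$.

For part (a), take $s=\lfloor\ell/c\rfloor+1\le\ell$. Then $\ell/s<c$, and the claim follows from Lemma 9 and (6).

For part (b), take $s=\lfloor\ell/(c-1)\rfloor+1\le\ell$ and $\rho=s/(\ell+s)$, so that $\rho>1/c$. We find an induced subgraph of bounded treewidth that retains almost a fraction $\rho$ of the optimum.

**Choice of the subgraph.** Let $R=\lfloor k^2/\eta\rfloor+1$. For each agent $j$ separately, compute sets $I_{j,1},\dots,I_{j,R}$. Here $I_{j,i}$ is an $s$-sparse independent set of maximum $p_j$-profit that avoids $I_{j,1},\dots,I_{j,i-1}$. Let $U$ be the union of all $kR$ sets. Every bag has at most $kRs$ vertices of $U$.

Fix an optimal solution $(X_1,\dots,X_k)$. Call agent $j$ *flexible* if $p_j(I_{j,R})\ge\rho\,\mathrm{OPT}$. In that case all of its $R$ sets have at least this profit. If $j$ is not flexible, Lemma 9 gives
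$$p_j(X_j\setminus U)\le\frac\ell s\,p_j(I_{j,R})<(1-\rho)\,\mathrm{OPT},$$
so $p_j(X_j\cap U)\ge\rho\,\mathrm{OPT}$.

For each flexible agent $j$, independently choose $Y_j$ uniformly among its $R$ sets. For the other agents put $Y_j=X_j\cap U$. Obtain $Y'_j$ from $Y_j$ by removing the sets $Y_{j'}$ of all flexible agents $j'\ne j$. Then $(Y'_1,\dots,Y'_k)$ is a partial $k$-coloring of $G[U]$.

Conditional on $Y_j$, each of its vertices is removed with probability at most $k/R$. By Markov's inequality, agent $j$ loses more than a fraction $\eta$ of its profit with probability at most $k/(R\eta)<1/k$. So some outcome has satisfaction level at least $(1-\eta)\rho\,\mathrm{OPT}$.

**Solving the problem on $G[U]$.** We use geometric rounding, as in [16]. Bodlaender and Hagerup [4] showed that a tree decomposition of fixed width $w$ can be converted in linear time into a rooted binary one of width at most $3w+2$ with $h=O(\log n)$ levels. Apply this to $G[U]$.

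For each node and each partial $k$-coloring of its bag, store the attainable profit vectors of the vertices that occur only below the node. Compute them from the tables of the children, rounding each positive coordinate down to a power of $1+\eta/h$. At the root, add the profits within its bag.

The total loss is a factor of at most $(1+\eta/h)^h\le e^\eta$. Since $\rho>1/c$, we obtain a $c$-approximation when $\eta$ is small enough.

**Time complexity analysis.** Each set $I_{j,i}$ is found by a computation for one agent, which takes time $n^{s+O(1)}$ by (6). In the last step, each bag has a bounded number of colorings and each coordinate takes $O(\log^2n)$ values. A node is thus processed in time $(\log n)^{O(k)}$, which is $O(n)$ for fixed $k$, $\ell$ and $c$. The exponent of $n$ is therefore $s+O(1)$, independently of $k$. ∎

Theorem 6 also limits exact pseudo-polynomial algorithms.

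**Corollary 10.** *Assume Formula-SETH, and fix $k\ge1$ and $\varepsilon\in(0,1)$. Given a tree decomposition with independence number at most $\ell$, Fair $k$-Division Under Conflicts cannot be solved in time $f(\ell)\,n^{(1-\varepsilon)k\ell}(n+Q)^{O(1)}$ for any function $f$.*

*Proof.* By Lemma 1, such an algorithm would give $\tau(k,\ell,1+\varepsilon/20)\le(1-\varepsilon)k\ell+O(1)$. Theorem 6(a), applied with $\varepsilon/4$, bounds the same quantity from below by $(1-\varepsilon/2)k\ell-O(1)$. This is a contradiction for large $\ell$. ∎

## 6 Conclusions

Under Formula-SETH, the product $k\ell$ in both width-based algorithms of [8] is necessary even when a small constant error is allowed. For tree-independence number, the dependence on the number of agents changes with the accuracy. For fixed $\ell$, the exponent grows linearly in $k$ when $1<c<6/5$, and it is bounded independently of $k$ when $c>2$.

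We have not determined where in $[6/5,2]$ this change occurs, even for chordal graphs. It would also be interesting to reduce the additive $O(k)$ in Theorem 7(a), which matters when $\ell$ is small, and to obtain the factor $6/5$ from $\mathsf{FPT}\neq\mathsf W[1]$ alone.
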